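# The Critical Lag for Consensus with Noisy Digital Twins Perception: A Sharp Worst-Case Threshold for Second-order Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much lag a second-order multi-agent network needs in order to follow a leader with an unknown bounded input. The agents have Lipschitz dynamics and know the model and their own states exactly. They perceive their neighbors only through relative states with multiplicative white noise of intensity at most $\sigma$, equal in position and velocity. Network-wide failures of perception and input leave an active time of at least $\theta$ in each cycle of length at most $\delta$. Let $\lambda$ be the largest growth rate allowed by the Lipschitz constants. In the worst case over dynamics, failure schedules and white noise laws, we prove that the critical lag per hop is
$$\ell_*=\frac1{2\lambda}\log\frac1{1-2\lambda\sigma^2\delta/\theta},$$
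and is infinite if $2\lambda\sigma^2\delta\ge\theta$. Above $\ell_*$, a distributed nonlinear protocol bounds the mean-square lag error uniformly over all leader-rooted digraphs. Below it, the worst-case error of every causal protocol diverges with the depth of the network, exponentially if $\lambda>0$. For a common Wiener noise, the same lower bound holds for all linear protocols.

## I. Introduction

Lag consensus asks the followers of a multi-agent system to reproduce the motion of a leader $\tau$ seconds late [2], [3]. Zhang, Lizzio, Ma and Nagahara [1] recently posed this problem for a cyber-physical system (CPS). The digital twin (DT) of each agent perceives the physical twins (PT) of its neighbors through noise proportional to the relative state, and the inputs fail intermittently. They gave sufficient conditions for mean-square convergence. Related convergence criteria for noisy networks appear in [4]–[7].

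The value of the lag plays no role in the criteria of [1]. The leader there is autonomous, so its delayed trajectory is just another solution. Yet lag is motivated by the safety of vehicle networks, and [1] leaves performance and delay margins open. This raises two questions: what does a lag achieve, and how much of it is needed?

We let the leader maneuver and regard the lag as a *preview*. Pinned followers know the next $\tau$ seconds of the required motion. They can pass this knowledge on only by moving, and they must stay near the lagged leader while they do so. Our contributions are the following.

1. We prove a lower bound on the error at every follower of every digraph. It holds for all causal protocols under one particular white noise, and for all linear protocols under the common Wiener noise of [1].
2. We construct a protocol with the same threshold and error exponent. It works for every Lipschitz nonlinearity, white noise law and admissible failure schedule. Together, these results identify $\ell_*$.
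3. We show that a static linear protocol attains the threshold for the extremal linear dynamics, provided that this is a saddle. For double integrators on a path with independent Wiener noises, no linear protocol has a depth-independent error at any lag.

The closest earlier work concerns the *information velocity* of cascades of erasure links [8] and of Gaussian channels with feedback [9]. In [9], a data stream is written into the digits of one real number and relayed linearly, which gives a lower bound on the velocity. Our estimate (13) is a version of the error recursion in that paper. Digit encodings also underlie the anytime theory of stabilization [10]. The relays in [8], [9] have no tracking task, whereas our only signal is the state that must itself follow the leader. Error growth along chains is studied as string stability, with delay-based spacing in [11] and impossibility results in [12].

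We borrow three further ideas. Erasures and multiplicative noise are interchangeable in the second moments of linear systems [13]. Chaotic dynamics can store future symbols in small perturbations and trade delay for precision [14], [15]. A strong periodic kick produces an orbit near any admissible lattice sequence, as in the anti-integrable limit [16]. The main new step is to add such kicks to an arbitrary Lipschitz flow with an arbitrarily small loss in growth rate.

Section II introduces the agents. Section III describes the PT-DT model and the protocol. Section IV states the results, Section V evaluates the threshold, and Section VI concludes. The theorems are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb E$ is expectation, and $y(t^-)$ is a left limit. Logarithms are natural.

## II. Preliminaries and Lag Consensus

### A. Graph Theory

The followers $1,\dots,N$ are the nodes of a digraph, and $\mathcal N_i$ is the set of followers that $i$ perceives. Followers with direct access to the leader are called *pinned*.

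**Assumption 1 (Network Topology).** Every follower can be reached from a pinned follower along the direction of information flow.

The *depth* $d_i$ is the least number of links on such a path, so pinned followers have depth zero. We put $D=\max_id_i$.

### B. Second-order Multi-Agent Networks

The leader $i=0$ and the followers have states $X_i=(x_i,v_i)\in\mathbb R^{2n}$, with
$$\dot x_i=v_i,\qquad \dot v_i=f(x_i,v_i)+u_i. \tag{1}$$
Initial states are deterministic, and the followers start at time $0$. The leader's input $u_0$ is an unknown deterministic measurable function. It vanishes for $t<0$ and satisfies $\|u_0\|\le a$ for a known $a>0$.

**Assumption 2 (Lipschitz Condition).** For some $\rho_1,\rho_2\ge0$,
$$\|f(x,v)-f(x',v')\|\le\rho_1\|x-x'\|+\rho_2\|v-v'\|.$$

Define
$$\lambda=\tfrac12\Big(\rho_2+\sqrt{\rho_2^2+4\rho_1}\Big),\qquad \alpha=\lambda-\rho_2.$$
The extremal member of this class is $f_*(x,v)=\rho_1x+\rho_2v$. Since $\lambda\alpha=\rho_1$, for $f=f_*$ we have
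$$\dot z_i=\lambda z_i+u_i,\qquad z_i:=v_i+\alpha x_i. \tag{2}$$

### C. Lag Consensus with a Maneuvering Leader

For a lag $\tau\ge0$, put $\bar X(t)=X_0(t-\tau)$ and $\xi_i=X_i-\bar X$. We measure performance by
$$\mathcal M_i(t)=\sup_{u_0}\mathbb E\|\xi_i(t)\|^2,\qquad \mathcal M_i=\limsup_{t\to\infty}\mathcal M_i(t).$$

## III. Lag as a Resource in CPS PT-DT Networks

### A. PT-DT Interaction in CPS: Input Failures

Let $0=t_0<s_0<t_1<s_1<\cdots$ be a deterministic schedule, and let $\chi$ be the indicator of the active intervals $[t_k,s_k]$. When $\chi=0$, the followers perceive nothing and their inputs vanish.

**Assumption 3.** There are $0<\theta<\delta$ with $s_k-t_k\ge\theta$ and $t_{k+1}-t_k\le\delta$ for all $k$.

### B. PT-DT Interaction in CPS: Stochastic Perception

For $j\in\mathcal N_i$, the DT of follower $i$ observes the process $Y_{ij}$ given by $Y_{ij}(0)=0$ and
$$\mathrm dY_{ij}=\chi(t)\,(X_j-X_i)(t^-)\,(\mathrm dt+\sigma_{ij}\,\mathrm dW_{ij}). \tag{3}$$

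**Assumption 4 (White Noise).** For a given $\sigma>0$, we have $|\sigma_{ij}|\le\sigma$. All $W_{ij}(t)$ and $W_{ij}(t)^2-t$ are càdlàg martingales in one filtration $(\mathcal F_t)$.

The noises may depend on each other in any way. If all of them equal one Wiener process, (3) is the perception law of [1] with $\beta_1=\beta_2$, which is the case in both examples there. We require all coupling between followers to pass through (3). In contrast, the error system of [1] keeps a noise-free coupling during failures.

### C. PT-DT Interaction in CPS: Problem Definition

**Definition 1 (Protocols).** A *protocol* forms $u_i$ causally from time, $\chi$, the own state $X_i$ and the processes $Y_{ij}$. A pinned follower may also use $X_0(s)$ for $s\le t$. Thus, for a given schedule, $X_i(t)$ is a measurable function of $X_i(0)$ and of the data received up to time $t$. The design may depend on $f$, the digraph, $\tau$, $a$ and the constants in the assumptions.

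For linear $f$, a protocol is *linear* if $X_i$ is part of a finite-dimensional state $\eta_i$ with
$$\mathrm d\eta_i=\big(A_i(t)\eta_i+w_i(t)\big)\mathrm dt+\sum_{j\in\mathcal N_i}B_{ij}(t)\,\mathrm dY_{ij}.$$
The coefficients are deterministic and locally bounded, uniformly in $u_0$. Only the terms $w_i$ of pinned followers depend on the leader's path, and they do so causally and affinely.

**Definition 2 (Critical lag).** Fix $n,\rho_1,\rho_2,\sigma,\theta,\delta$. A number $\ell\ge0$ is *sufficient* if there is a constant $C$ with the following property. For every digraph and $f$ satisfying Assumptions 1–2, every $a>0$ and every $\tau\ge\ell D$, some protocol achieves $\max_i\mathcal M_i\le Ca^2$ for all initial states and all schedules and noises satisfying Assumptions 3–4. The *critical lag per hop* is the infimum of the sufficient numbers.

**Problem 1.** Find the critical lag per hop, and construct protocols that approach it.

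### D. Resilient Control Synthesis: Shadowing Protocol

All twins run a common artificial dynamics that expands small differences at a rate close to $\lambda$. Each pinned twin uses its preview to select an orbit of this dynamics that stays near $\bar X$. The other twins synchronize to that orbit by linear feedback.

We describe the protocol for $a=1$ and $\rho_1>0$. Appendix B reduces the general case to this one. We work in the coordinates $(\sqrt{\rho_1}\,x,v)$, with norm $|X|^2=\rho_1\|x\|^2+\|v\|^2$. The field $F(X)=(v,f(x,v))$ is $\lambda$-Lipschitz in this norm, because $\lambda$ is the norm of the matrix $\left(\begin{smallmatrix}0&\sqrt{\rho_1}\\ \sqrt{\rho_1}&\rho_2\end{smallmatrix}\right)$.

The design parameters are $h>\delta$, $\varepsilon\in(0,1)$, $R\ge1$ and an integer $J\ge1$. Put
$$\kappa=\sigma^{-2},\quad H=e^{\lambda h},\quad b=\sqrt{2n},\quad R_1=R+\lambda^{-1}+2b.$$

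*1) Artificial dynamics.* Stage $m\ge0$ is the interval $[mh,(m+1)h)$. Its scale and gain are
$$r_m=H^{\,m\bmod J},\qquad K_m=\begin{cases}(2b+2)H,& J\nmid m+1,\\ (2b+2+JR_1)H,& J\mid m+1.\end{cases}$$
Fix a smooth even probability density supported in the unit ball. Let $F_m$ be the convolution of $F$ with this density rescaled to radius $Rr_m$. Then $F_m$ is $\lambda$-Lipschitz, its position equation is still $\dot x=v$, and
$$|F_m-F|\le\lambda Rr_m,\qquad \|\nabla^2F_m\|\le C(n)\lambda/(Rr_m). \tag{4}$$
Its flow $\phi^m_s$ is $e^{\lambda|s|}$-Lipschitz for all $s\in\mathbb R$.

Let $S$ act coordinatewise as the $4$-periodic triangle wave equal to $u$ on $[-1,1]$ and to $2-u$ on $[1,3]$. It is $1$-Lipschitz, and $|S|\le b$. The stage map is
$$\Phi_m(X)=\phi_h^m(X)+K_mr_mS(X/r_m). \tag{5}$$

*2) Pinned twins.* Let $c_m$ be the point of the lattice $4r_m\mathbb Z^{2n}$ nearest to $\bar X(mh)$ if $J\mid m$, and nearest to $\phi_h^{m-1}(c_{m-1})$ otherwise. Ties are broken by a fixed rule. Let $\mathcal B_m$ be the closed ball of radius $r_m$ about $c_m$. By Proposition 1 below, $\Phi_m$ has an inverse branch $\Gamma_m:\mathcal B_{m+1}\to\mathcal B_m$. With $L=\lfloor\tau/h\rfloor$, a pinned twin has the state
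$$y_i(mh+s)=\phi_s^m(\hat\Theta_m),\qquad \hat\Theta_m=\Gamma_m\circ\dots\circ\Gamma_{m+L-1}(c_{m+L}) \tag{6}$$
for $0\le s<h$. This uses the leader's path only up to time $mh$.

*3) Physical twins.* Starting at $t_k$, place $\lfloor\theta/(\varepsilon^2+\varepsilon)\rfloor$ consecutive slots of length $\varepsilon^2+\varepsilon$. A slot is *used* if its closure contains no multiple of $h$. At most two slots per active interval are unused.

In the first $\varepsilon^2$ time units of a used slot, each follower steers $X_i$ onto its twin state $y_i$. It does so by making the position mismatch a cubic polynomial that ends with value and slope zero. It then keeps $X_i=y_i$ for the remaining time $\varepsilon$. The required input is $u_i=\ddot x_i-f(x_i,v_i)$. Outside used slots, $u_i=0$.

*4) Unpinned twins.* Follower $i$ fixes one neighbor $j$ with $d_j=d_i-1$. During stage $m$, its twin state $y_i$ follows $\phi^m$, with two kinds of jumps:
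$$\begin{aligned}
\text{update:}\quad y_i(t)&=y_i(t^-)+\kappa\big(Y_{ij}(t)-Y_{ij}(t-\varepsilon)\big)&&\text{at the end of a used slot},\\
\text{kick:}\quad y_i(t)&=\Phi_m\big(\phi^m_{-h}(y_i(t^-))\big)&&\text{at }t=(m+1)h.
\end{aligned} \tag{7}$$
The initial value $y_i(0)$ is the value that $\hat\Theta_0$ would have if $\bar X$ were the unforced motion from $X_i(0)$.

## IV. Main Results: The Critical Lag

### A. Shadowing of the Lagged Leader

**Proposition 1.** Each $Z\in\mathcal B_{m+1}$ has exactly one preimage $\Gamma_m(Z)\in\mathcal B_m$ under $\Phi_m$. There are points $\Theta_m\in\mathcal B_m$ with $\Theta_{m+1}=\Phi_m(\Theta_m)$. Setting $\Theta(mh+s)=\phi^m_s(\Theta_m)$ for $0\le s<h$, we have
$$|\Theta(t)-\bar X(t)|\le H^J(JR_1+1),\qquad |\hat\Theta_m-\Theta_m|\le H^Je^{-\lambda\tau}. \tag{8}$$

*Proof.* Rounding to $4r_m\mathbb Z^{2n}$ moves a point by at most $2br_m$. By (4) and Grönwall's inequality, for $0\le s\le h$,
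$$|\phi_s^m(c_m)-\bar X(mh+s)|\le H\big(|c_m-\bar X(mh)|+Rr_m+\lambda^{-1}\big).$$
Induction on $k=m\bmod J$ gives $|c_m-\bar X(mh)|\le(2b+kR_1)r_m$ and
$$|\phi_s^m(c_m)-\bar X(mh+s)|\le(k+1)R_1Hr_m. \tag{9}$$

Let $Z\in\mathcal B_{m+1}$. If $J\nmid m+1$, then $|Z-\phi_h^m(c_m)|\le(2b+1)Hr_m$. If $J\mid m+1$, then (9) bounds this distance by $JR_1Hr_m+2b+1$. In both cases it is at most $(K_m-H)r_m$. Hence
$$X\mapsto c_m+\big(Z-\phi_h^m(X)\big)/K_m$$
is a contraction of $\mathcal B_m$ into itself. On $\mathcal B_m$ we have $\Phi_m(X)=\phi_h^m(X)+K_m(X-c_m)$, so the fixed point is the unique preimage of $Z$. The same formula shows that $\Gamma_m$ has Lipschitz constant at most $(K_m-H)^{-1}\le H^{-1}$.

The compact sets $\Gamma_m\circ\dots\circ\Gamma_{m+l-1}(\mathcal B_{m+l})$ therefore decrease to a single point $\Theta_m$ as $l\to\infty$. These points satisfy $\Theta_m=\Gamma_m(\Theta_{m+1})$. The first bound in (8) follows from (9). The second follows from $|\hat\Theta_m-\Theta_m|\le H^{-L}r_{m+L}\le H^{J-1-L}$. ∎

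### B. Sharp Mean-Square Threshold

Put $\nu=\sigma^2\delta/\theta$ and
$$\ell_*=\frac1{2\lambda}\log\frac1{1-2\lambda\nu}\qquad(0<2\lambda\nu<1).$$
Set $\ell_*=\nu$ if $\lambda=0$, and $\ell_*=\infty$ if $2\lambda\nu\ge1$. Assumptions 1–4 are in force throughout.

**Theorem 1 (Lower bound).** Let $f=f_*$, $t_k=k\delta$ and $s_k=t_k+\theta$. Let $\sigma_{ij}=\sigma$ and $W_{ij}=W$ on every link. Suppose that one of the following holds:

- (a) $W(t)=\sigma\Pi(t)-t/\sigma$, where $\Pi$ is a Poisson process of rate $\sigma^{-2}$, and the protocol is arbitrary;
- (b) $W$ is a Wiener process and the protocol is linear.

Then every follower with $d_i\ge1$ satisfies
$$\mathcal M_i\ge ca^2\begin{cases}e^{2\lambda(\ell_*d_i-\tau-2\delta)}-1,&\lambda>0,\\ \ell_*d_i-\tau-2\delta,&\lambda=0,\end{cases}$$
where $c>0$ depends only on $\rho_1,\rho_2,\delta$. In particular, $\mathcal M_i=\infty$ if $2\lambda\nu\ge1$.

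**Theorem 2 (Matching protocol).** Let $\ell_*<\ell<\infty$. The parameters of the shadowing protocol and a constant $C$ can be chosen, depending only on $n,\rho_1,\rho_2,\sigma,\theta,\delta,\ell$, so that the following holds. For every digraph, $f$, lag, schedule, noise and initial state,
$$\mathcal M_i\le Ca^2\big(1+e^{2\lambda(\ell d_i-\tau)}\big)\qquad\text{if }\lambda>0. \tag{10}$$
If $\lambda=0$, then $\mathcal M_i\le Ca^2$ whenever $\tau\ge\ell d_i$. If all initial lag errors are zero, these bounds hold for $\mathcal M_i(t)$ at every $t\ge0$.

*Proof.* See Appendices A and B. ∎

Theorem 2 shows that every $\ell>\ell_*$ is sufficient. Theorem 1(a), with $\tau=\ell D$ and $D\to\infty$, shows that no $\ell<\ell_*$ is. This solves Problem 1.

**Corollary 1.** The critical lag per hop equals $\ell_*$.

**Remark 1.** A protocol that uses the leader only through $X_0(t-\tau)$, as the pinning term of [1] does, discards the preview. The proof of Theorem 1 then applies to the delayed leader with zero lag. Under the hypotheses of that theorem and $0<2\lambda\nu<1$, the error of such a protocol grows at least like $(1-2\lambda\nu)^{-d_i}$, however large $\tau$ is.

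**Remark 2.** Theorem 1(a) constrains every protocol that must work from the second-order statistics of the noise alone. We claim no lower bound for nonlinear protocols designed for exact Wiener noise, where the quadratic variation of $Y_{ij}$ reveals the relative state up to sign.

### C. Scope of Linear Protocols

The constant in Theorem 2 is very large, and its protocol uses fast corrections. For $f_*$ with $\rho_1>0$, the dynamics already expands, and a static law suffices. Write $Y_{ij}=(Y^x_{ij},Y^v_{ij})$, choose $j$ as in (7), and set
$$\begin{aligned}u_i&=\chi\kappa\big(e^{-\lambda\tau}z_0(t)-z_i\big)&&\text{if }d_i=0,\\ u_i\,\mathrm dt&=\kappa\big(\alpha\,\mathrm dY_{ij}^x+\mathrm dY_{ij}^v\big)&&\text{if }d_i\ge1.\end{aligned} \tag{11}$$
This is proportional-derivative coupling, pinned to the discounted present state of the leader instead of its delayed state.

**Theorem 3.** Let $f=f_*$, $\rho_1>0$ and $2\lambda\nu<1$. Then (11) achieves (10) with $\ell=\ell_*$ and $C=C(\rho_1,\rho_2,\sigma,\theta,\delta)$.

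For these parameters, in the setting of Theorem 1(b), the optimal value of $1+\mathcal M_i/a^2$ is therefore within constant factors of $1+e^{2\lambda(\ell_*d_i-\tau)}$. The next result shows that linear protocols cannot cover the whole Lipschitz class.

**Theorem 4.** Let $f=0$ and $n=1$. Let the digraph be a directed path of depth $D\ge3$, pinned at its first node, with $\sigma_{ij}=\sigma$ and independent Wiener noises. For every lag and every linear protocol, the last follower satisfies
$$\mathcal M_i\ge ca^2\sigma^8\log^4(D/2),$$
where $c>0$ is an absolute constant.

*Proof.* See Appendices C and D. ∎

## V. Numerical Example

**Example 1.** Take $\rho_1=1$, $\rho_2=0.15$, $\theta=0.3$ and $\delta=1$, as in the second example of [1]. Then $2\lambda\approx2.156$, and $\ell_*$ is finite exactly when $\sigma$ is below approximately $0.373$. The formula gives the following values. They describe the worst case over the Lipschitz class, not the particular pendulum simulated in [1].

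| $\sigma$ | 0.10 | 0.20 | 0.30 | 0.35 |
|---|---|---|---|---|
| Error growth per hop at zero lag | 1.08 | 1.40 | 2.83 | 8.35 |
| Critical lag per hop (s) | 0.035 | 0.157 | 0.483 | 0.984 |

At $\sigma=0.2$, a lag of $2$ s offsets the amplification of about $12.7$ hops.

## VI. Conclusion

In this paper, we found the worst-case critical lag for following a maneuvering leader under relative perception noise and input failures. Below it, the error diverges with depth. Above it, the followers can carry the leader's future in their own motion and keep a depth-independent error. The construction stores information at scale $e^{-\lambda\tau}$, so it relies on an exact model and on the absence of additive noise. Open cases include an additive noise floor, unequal intensities in position and velocity, and the exact threshold for independent noises on graphs with many parallel paths.

## Appendix

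### A. Proof of Theorem 1

In case (a), $\mathrm dt+\sigma\,\mathrm dW=\sigma^2\mathrm d\Pi$. Hence the $Y_{ij}$ change only at jumps of $\Pi$ in active intervals, which we call *ticks*.

Fix a path of $\Pi$ and two leader inputs that agree up to time $s$. Let $T_1<T_2<\cdots$ be the ticks after $s$. We claim that, for $r\ge1$, each follower of depth at least $r$ has the same state under both inputs on $[0,T_r)$. For $r=1$, the data agree up to $s$, and unpinned followers receive nothing further before $T_1$. Suppose that the claim holds for $r$. All neighbors of a follower of depth at least $r+1$ have depth at least $r$. Since (3) uses left limits, its data agree up to and including $T_r$. They therefore agree before $T_{r+1}$, which proves the claim.

Let $t=k\delta$, and let $\mathbf e$ be a unit vector. Put $u_0=a\omega_m\mathbf e$ on $[t-m\delta,t-(m-1)\delta)$ for $1\le m\le k$. Here the $\omega_m$ are independent uniform signs, independent of $\Pi$. By (2),
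$$z_0(t-\tau)=\text{const}+\mathbf e\sum_m\gamma_m\omega_m,\qquad \gamma_m\ge a\delta e^{\lambda((m-1)\delta-\tau)}\quad\text{if }(m-1)\delta\ge\tau.$$
Call $m$ *hidden* if $(t-m\delta,t]$ contains fewer than $d_i$ ticks. By the claim, $X_i(t)$ does not depend on the hidden signs. Conditioning on $\Pi$ and on the other signs gives
$$\mathbb E\|z_i(t)-z_0(t-\tau)\|^2\ge\sum_m\gamma_m^2\,\mathbb P(m\text{ is hidden}).$$

The number of ticks in $(t-m\delta,t]$ is Poisson with mean $m\delta/\nu$. Thus $\mathbb P(m\text{ is hidden})=\mathbb P(G>m\delta)$, where $G$ is a sum of $d_i$ independent exponential variables of mean $\nu$. An average over inputs is at most the supremum, and $\|z_i(t)-z_0(t-\tau)\|^2\le(1+\alpha^2)\|\xi_i(t)\|^2$. Letting $k\to\infty$, we obtain
$$(1+\alpha^2)\mathcal M_i\ge a^2\delta^2\,\mathbb E\sum_{m:\ \tau+\delta\le m\delta<G}e^{2\lambda((m-1)\delta-\tau)}.$$

Let $\lambda>0$. When $G>\tau+2\delta$, the last term of the sum is at least $e^{2\lambda(G-\tau-2\delta)}$. The sum is therefore always at least $e^{2\lambda(G-\tau-2\delta)}-1$. Moreover, $\mathbb Ee^{2\lambda G}=e^{2\lambda\ell_*d_i}$, including when both sides are infinite. If $\lambda=0$, the sum is at least $(G-\tau-2\delta)/\delta$, and $\mathbb EG=\nu d_i$. This proves case (a).

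In case (b), for each $u_0$ the closed loop has the form
$$\mathrm d\eta=(A(t)\eta+w(t))\,\mathrm dt+B(t)\eta(t^-)\,\mathrm dW.$$
The differential equations for its first two moments involve $W$ only through its predictable quadratic variation $\langle W\rangle_t=t$. These moments are thus the same as under the noise of case (a), and the bound carries over. ∎

### B. Proof of Theorem 2

*Step 0: Reductions.* Dividing all states and inputs by $a$ preserves (3) and the Lipschitz constants, so we take $a=1$. If $\rho_1=0$, we replace it by a small positive number, which changes $\lambda$ to a slightly larger $\tilde\lambda$. If $\lambda>0$, we also replace $\ell$ by $\tilde\ell=\lambda\ell/\tilde\lambda$, and note that $\tilde\lambda(\tilde\ell d_i-\tau)\le\lambda(\ell d_i-\tau)$. If $\lambda=0$, we keep $\ell$. By continuity of $\ell_*$ in $\lambda$, the hypothesis still holds. It therefore suffices to treat $\rho_1>0$.

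For $t=mh+s$ and an exponent $p\in(1,2)$ to be chosen, define
$$U(t,y)=P^2+Q^p,\qquad P=\frac{|y-\Theta(t)|}{r_me^{\lambda s}},\qquad Q=\frac{|\phi^m_{-s}(y)-\Theta_m|}{r_m}.$$
We have $P\le Q$. Along $\phi^m$, the quantity $P$ does not increase and $Q$ is constant. The term $Q$ controls the kicks. Taking $p<2$ lets $P^2$ absorb the nonlinearity of $\phi^m_{-s}$. Below, $C_h$ denotes constants that depend only on $h,n,\lambda,\sigma$.

*Step 1: Kicks.* Let $P,Q,U$ be the values just before the kick at $(m+1)h$, and mark the values after it by $+$. Put $k_m=K_mr_m/r_{m+1}\ge1$. By (5) and $H\le K_m$,
$$P^+=Q^+\le k_m\big(P+\min\{Q,2b\}\big).$$
Since $\min\{Q,2b\}^2\le2bQ^p$, we have $(P^+)^2\le4bk_m^2U$. Since $P\le Q$, we have $(Q^+)^p\le4k_m^2U$. Hence $U^+\le8bk_m^2U$.

Now $k_m=2b+2$ if $J\nmid m+1$, and $k_m\le(2b+2)(1+JR_1)H^J$ otherwise. The product of the factors $8bk_m^2$ over $J$ consecutive kicks is therefore at most $e^{\mu_+Jh}$, where
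$$\mu_+=2\lambda+\frac{\log\big(8b(2b+2)^2\big)}h+\frac{2\log(1+JR_1)}{Jh}. \tag{12}$$

*Step 2: Updates.* Assume $\kappa\varepsilon<1$. Consider an update of follower $i$ from its neighbor $j$ at $t=mh+s$. Put $e_i=(y_i(t^-)-\Theta(t))/r_m$, and define $e_j$ likewise.

On $[t-\varepsilon,t)$, both physical states equal their twins and follow $\phi^m$. The function $g(u)=(y_j(u)-y_i(u))/r_m$ on this interval is therefore $\mathcal F_{t-\varepsilon}$-measurable, and
$$|g(u)-(e_j-e_i)|\le(e^{\lambda\varepsilon}-1)|e_j-e_i|.$$
The updated error is
$$e_i^+=e_i+\kappa\int_{t-\varepsilon}^tg(u)\,\big(\mathrm du+\sigma_{ij}\,\mathrm dW_{ij}(u)\big).$$
Let $\mathbb E'$ denote expectation given $\mathcal F_{t-\varepsilon}$. Let $A$ be any deterministic matrix with $\|A\|,\|A^{-1}\|\le H$. The Itô isometry and $\kappa\sigma_{ij}^2\le1$ give
$$\mathbb E'|Ae_i^+|^2\le\Big|Ae_i+\kappa\int_{t-\varepsilon}^t Ag\,\mathrm du\Big|^2+\kappa\int_{t-\varepsilon}^t|Ag|^2\mathrm du\le\pi_0|Ae_i|^2+\pi_1|Ae_j|^2, \tag{13}$$
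where
$$\pi_0=1-\kappa\varepsilon+C_h\varepsilon^2,\qquad \pi_1=\kappa\varepsilon+C_h\varepsilon^2.$$
For the terms of order $\varepsilon$ we used $2\langle x,y-x\rangle+|y-x|^2=|y|^2-|x|^2$. By Jensen's inequality and the subadditivity of $x\mapsto x^{p/2}$,
$$\mathbb E'|Ae_i^+|^p\le\pi_0^{p/2}|Ae_i|^p+\pi_1^{p/2}|Ae_j|^p. \tag{14}$$

Next we compare $Q$ with a norm. Define
$$\psi(e)=\big(\phi^m_{-s}(\Theta(t)+r_me)-\Theta_m\big)/r_m,\qquad A=\nabla\psi(0).$$
Then $\psi(0)=0$, $\psi$ is $H$-Lipschitz, and $\|A\|,\|A^{-1}\|\le H$. At $y=\Theta(t)+r_me$ we have $Q=|\psi(e)|$. The second variational equation of the flow and (4) give $\|\nabla^2\psi\|\le C_h/R$. Hence
$$|\psi(e)-Ae|\le\min\{2H|e|,\ C_h|e|^2/R\}.$$
Using $\min\{1,x\}\le x^{2-p}$ and $|e|\le HP$, we obtain, for every $e$,
$$\big|Q^p-|Ae|^p\big|\le C_h|e|^p\min\{1,|e|/R\}\le\zeta P^2,\qquad \zeta=C_hR^{p-2}. \tag{15}$$
Combine (13) for the identity matrix with (14) and (15). This yields
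$$\mathbb E'U_i^+\le(1+\zeta)(\pi_0P_i^2+\pi_1P_j^2)+\pi_0^{p/2}(Q_i^p+\zeta P_i^2)+\pi_1^{p/2}(Q_j^p+\zeta P_j^2).$$
For fixed $h$ and $\varepsilon$, take $p$ close enough to $2$ and then $R$ large enough. Then
$$\mathbb E'U_i^+\le(\pi_0+\varepsilon^2/2)\,U_i+(\pi_1+\varepsilon^2/2)\,U_j. \tag{16}$$

*Step 3: Parameters.* Fix $\ell'\in(\ell_*,\ell)$ and put $q=e^{2\lambda\ell'}$. Then $(1-1/q)/\nu=2\lambda+3\mu$ for some $\mu>0$. Define
$$\pi=\pi_0+\frac{\pi_1}q+\varepsilon^2,\qquad n_\varepsilon=\Big\lfloor\frac\theta{\varepsilon+\varepsilon^2}\Big\rfloor-2,\qquad \mu_-=-\frac{n_\varepsilon}\delta\log\pi.$$
For fixed $h$, we have $\pi=1-\kappa\varepsilon(1-1/q)+O(\varepsilon^2)$. Thus $\mu_-\to2\lambda+3\mu$ as $\varepsilon\to0$. We choose the parameters in the following order.

1. Choose $h>\delta$ so that the second term of (12) is at most $\mu$.
2. Choose $\varepsilon$ so that $\kappa\varepsilon<1$, $n_\varepsilon\ge1$ and $\mu_->2\lambda+2\mu$.
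3. Choose $p\in(1,2)$ with $p\ge2\ell'/\ell$, and then $R$, so that (16) holds.
4. Choose $J$ so that the last term of (12) is at most $\mu$.

Then $\mu_0:=\mu_--\mu_+>0$. From now on, $C$ depends only on the quantities listed in the theorem.

*Step 4: Twin errors.* By (8), every pinned twin has $U\le Ce^{-p\lambda\tau}$. Put
$$V(t)=\max_{i:\,d_i\ge1}q^{-d_i}\,\mathbb E\,U(t,y_i(t)).$$
Between jumps, $V$ does not increase. A kick multiplies it by at most $8bk_m^2$. By (16) and $d_j=d_i-1$, an update gives $V^+\le\pi V+Ce^{-p\lambda\tau}$.

An interval of length $T$ contains at least $T/\delta-2$ complete failure cycles, and hence at least $n_\varepsilon(T/\delta-2)$ updates. Together with Step 1, this bounds the product of all factors in the interval by $Ce^{-\mu_0T}$. Updates are at least $\varepsilon$ apart, so summing the additive terms gives
$$V(t)\le Ce^{-\mu_0t}V(0)+Ce^{-p\lambda\tau}.$$
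Since $|y_i-\Theta|^2\le H^{2J}U$, it follows from (8) that every follower satisfies
$$\mathbb E|y_i(t)-\bar X(t)|^2\le C+Cq^{d_i}\big(e^{-\mu_0t}V(0)+e^{-p\lambda\tau}\big). \tag{17}$$
The same bound holds for left limits. The choice of $p$ gives
$$q^{d_i}e^{-p\lambda\tau}\le e^{p\lambda(\ell d_i-\tau)}\le1+e^{2\lambda(\ell d_i-\tau)}.$$

The value $V(0)$ is bounded uniformly in $u_0$, because $\Theta_0\in\mathcal B_0$ and $\mathcal B_0$ depends only on $\bar X(0)$. If all initial lag errors vanish, then $y_i(0)=\hat\Theta_0$, because $\bar X$ is unforced on $[0,\tau]$. In that case $V(0)\le Ce^{-p\lambda\tau}$.

*Step 5: Physical errors.* Given $t$, let $t'$ be the end of the last completed used slot, or $0$ if there is none. Then $t-t'\le2\delta$, and $X_i(t')=y_i(t'^-)$ if $t'>0$. Until the next used slot begins, the follower is unforced, so $|\xi_i|\le C(1+|\xi_i(t')|)$ by Grönwall's inequality. During that slot, the cubic steering keeps $|X_i-y_i|$ below $C$ times its value at the start of the slot. All these times are deterministic, so (17) applies at each of them. This proves (10). When the initial lag errors vanish, it proves the bound for every $t\ge0$. ∎

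### C. Proof of Theorem 3

Define
$$Z(t)=e^{-\lambda\tau}\Big(z_0(t)+\int_t^\infty e^{\lambda(t-s)}u_0(s)\,\mathrm ds\Big).$$
By (2), $\dot Z=\lambda Z$, and so $Z(t)=e^{\lambda\tau}Z(t-\tau)$. Therefore
$$\|Z(t)-e^{-\lambda\tau}z_0(t)\|^2\le V_*:=\frac{a^2e^{-2\lambda\tau}}{\lambda^2},\qquad \|Z(t)-z_0(t-\tau)\|\le\frac a\lambda.$$
Let $V_i=\mathbb E\|z_i-Z\|^2$. Itô's formula, $\kappa\sigma_{ij}^2\le1$ and the identity used in (13) give
$$\dot V_i\le2\lambda V_i+\chi\kappa(V_j-V_i), \tag{18}$$
where $V_j$ is replaced by $V_*$ for a pinned follower.

Put $q=e^{2\lambda\ell_*}$ and
$$\gamma(t)=2\lambda-\chi\kappa(1-1/q)=2\lambda(1-\chi\delta/\theta).$$
Assumption 3 gives $\int_s^t\gamma\le4\lambda\delta$ for all $s\le t$. Hence $\varrho(t)=\max_{0\le s\le t}\exp\int_s^t\gamma$ satisfies $1\le\varrho\le e^{4\lambda\delta}$ and $\dot\varrho\ge\gamma\varrho$ almost everywhere. The functions $\bar V_i=V_*q^{d_i+1}\varrho$ are thus a supersolution of (18).

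The differences $V_i-\bar V_i$ satisfy a homogeneous triangular differential inequality with nonnegative off-diagonal terms. Its diagonal term satisfies
$$\int_s^t(2\lambda-\chi\kappa)\le-(1/\nu-2\lambda)(t-s)+2\kappa\theta.$$
By induction on depth, the positive parts of these differences tend to zero, uniformly in $u_0$. So $\tilde z_i(t)=z_i(t)-z_0(t-\tau)$ obeys the bound (10) with $\ell=\ell_*$. Finally, the components of $\xi_i=(\tilde x_i,\tilde v_i)$ satisfy $\dot{\tilde x}_i=\tilde v_i=-\alpha\tilde x_i+\tilde z_i$ with $\alpha>0$. Minkowski's inequality transfers the bound to $\xi_i$. ∎

### D. Proof of Theorem 4

We use three classical facts.

- Let $\mathrm dY=\varphi\,\mathrm dt+\mathrm dB$ on $[0,T]$, where $\varphi$ depends on a message and on the past of $Y$, and the Wiener process $B$ is independent of the message. The mutual information between the message and $Y$ is at most $\frac12\mathbb E\int_0^T\|\varphi\|^2\mathrm dt$ [17].
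- Two jointly Gaussian families with canonical correlations $\varsigma_1\ge\varsigma_2\ge\cdots$ have mutual information $-\frac12\sum_j\log(1-\varsigma_j^2)$ [18]. The $\varsigma_j$ are the singular values of the orthogonal projection between their centered linear spans.
- The product of the $k$ largest singular values of a compact operator is submultiplicative under composition [19].

Put $\Delta=\frac{\sigma^2}{10}\log(D/2)$. Take a positive integer $M\ge\tau/\Delta$, and let $T=4M\Delta+\tau\le5M\Delta$. For $0\le m<4M$, let $u_0$ equal $a\omega_m$ on the outer quarters of $[m\Delta,(m+1)\Delta)$ and $-a\omega_m$ on its middle half, with independent uniform signs $\omega_m$. Each such maneuver returns the leader to its unforced path. At the midpoint, it displaces the leader by $\omega_ma\Delta^2/16$.

Let $Y_k$ be the observation on the $k$th link over $[0,T]$. Let $g_k$ be the relative state on that link, and put $\Sigma_k(t)=\mathbb E[g_kg_k^\top]$, where the average includes the signs. Replace the signs by independent standard Gaussians. Replace each $g_k\,\mathrm dW_k$ by $\Sigma_k^{1/2}\mathrm dB_k$, with independent planar Wiener processes $B_k$. Both closed loops are the same linear system, driven by inputs with the same first two moments. All first and second moments are therefore unchanged.

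In the new system, $Y_0:=(\omega_m)_m,\ Y_1,\dots,Y_D$ is a Gaussian Markov chain. Almost surely, $g_k(t)$ lies in the range of $\Sigma_k(t)$. Hence $Y_k$ is a function of the output of a channel as in the first fact, with input $\varphi=\sigma^{-1}(\Sigma_k^{1/2})^\dagger g_k$, where $\dagger$ is the pseudoinverse. Since $\mathbb E\|\varphi\|^2\le2/\sigma^2$, the mutual information of $Y_{k-1}$ and $Y_k$ is at most $5M\Delta/\sigma^2$.

By the second fact, the canonical correlations of each consecutive pair satisfy
$$1-\varsigma_M^2\ge e^{-10\Delta/\sigma^2}=2/D,\qquad\text{so}\qquad\prod_{j\le2M}\varsigma_j^2\le(1-2/D)^M.$$
By the Markov property, the projection from the span of $Y_0$ to that of $Y_D$ is the composition of the $D$ consecutive projections. By the third fact, its singular values $\bar\varsigma_j$ satisfy
$$\prod_{j\le2M}\bar\varsigma_j^2\le(1-2/D)^{MD}\le e^{-2M}.$$
Thus $\bar\varsigma_{2M}^2\le e^{-1}$. Every affine estimate of the $4M$ variables $\omega_m$ from $Y_D$ therefore has total mean-square error at least
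$$\sum_{j\le4M}(1-\bar\varsigma_j^2)\ge2M(1-e^{-1})\ge M.$$

The position of the last follower at time $(m+\frac12)\Delta+\tau$ is an affine functional of $Y_D$. So the average of $\mathcal M_i(t)$ over these $4M$ times is at least $\frac14(a\Delta^2/16)^2$. Each $\mathcal M_i(t)$ is finite, and letting $M\to\infty$ gives $\mathcal M_i\ge a^2\Delta^4/1024$. ∎
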